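\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPTfree}{\operatorname{OPT}_{\mathrm{free}}}
\newcommand{\OPTD}{\operatorname{OPT}_{D}}
\newcommand{\cost}{\operatorname{cost}_{D}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\sav}{\operatorname{sav}}

\title{Dasgupta-Optimal Hierarchies as Metric Embeddings:
Tight Bounds on Their Average Stretch}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A hierarchy on a similarity graph can be labeled by cluster
cardinalities, which gives Dasgupta's objective, or by cluster diameters,
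which gives an ultrametric dominating the graph metric. Sun showed that
the two optimal values can differ by a factor linear in the number $n$ of
vertices. We ask how much of this gap survives if a Dasgupta-optimal
hierarchy is kept and only its labels are replaced by diameters. For
arbitrary weights, the result is within $O(\sqrt{n/\log n})$ of the best
dominating ultrametric, and weighted trees attain this order. Our main
result concerns graphs whose maximum weighted degree is within a constant
factor of the average. On these graphs every Dasgupta-optimal hierarchy
has average stretch $O(\log^3 n/\log\log n)$, although the objective never
refers to distances. This order is also exact: there are unweighted
graphs of maximum degree $6$ that admit constant average stretch, but on
which every Dasgupta-optimal hierarchy has average stretch
$\Omega(\log^3 n/\log\log n)$. The polylogarithmic upper bound uses only
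local optimality. For polynomially bounded integer weights, any hierarchy
can therefore be made to satisfy it in polynomial time, with no increase
in its Dasgupta cost.
\end{abstract}

\begin{IEEEkeywords}
hierarchical clustering, Dasgupta cost, dominating ultrametric, average
stretch, ball growing, local search
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In Dasgupta's model of hierarchical clustering, each edge of a similarity
graph is charged the number of vertices in the cluster at which it is
cut~\cite{Dasgupta2016}. In a low-stretch ultrametric embedding, it is
charged the diameter of that cluster~\cite{Bartal1996,FRT2004}.
Sun~\cite{Sun2026} showed that both charges may be minimized over the same
family of connected binary hierarchies, with diameters measured in the
unit-length metric of the support graph. Sun also proved that the
worst-case ratio of the two minima is $2(n+1)/3$.

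That comparison concerns values. It leaves open whether the cardinality
objective selects a geometrically poor \emph{tree}, or selects a good tree
and overcharges it. Let $T$ minimize Dasgupta's cost, let $F(T)$ be its
cost under diameter labels, and let $\OPTfree$ be the least cost of a
dominating ultrametric. How large can $F(T)/\OPTfree$ be?

A connected cluster has diameter less than its cardinality, so the ratio
is $O(n)$ by~\cite{Sun2026}. No comparison of optimal values can do much
better, even in bounded degree: on an expander, Dasgupta's optimum is
$\Theta(n^2)$ and $\OPTfree=O(n\log n)$. We instead use the structure that
optimality imposes on $T$, and obtain three main results.
\begin{enumerate}
\item \emph{The exact order for arbitrary weights.}
Theorem~\ref{thm:general} shows that every optimal hierarchy satisfies
$F(T)/\OPTfree=O(\sqrt{n/\log n})$. A weighted tree attains this order for
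every large $n$.

\item \emph{Polylogarithmic stretch under degree regularity.}
Let $W$ be the total edge weight, and let $\Delta$ and $\bar d$ be the
maximum and average weighted degrees. Theorem~\ref{thm:regular} shows that
every optimal hierarchy satisfies
\begin{equation}
\frac{F(T)}{\OPTfree}\le\frac{F(T)}{W}
=O\!\left(\frac{\Delta}{\bar d}\cdot\frac{\log^3 n}{\log\log n}\right).
\label{eq:intro}
\end{equation}
The middle quantity is the weighted average stretch of the edges.

\item \emph{A matching bounded-degree example.}
Theorem~\ref{thm:tight} gives unweighted graphs of maximum degree $6$ on
which $F(T)/\OPTfree=\Omega(\log^3 n/\log\log n)$ for \emph{every} optimal
hierarchy $T$.
\end{enumerate}

The difficulty in \eqref{eq:intro} is that an optimal hierarchy need not
split its clusters along sparse cuts, so a heavy split does not by itself
make a cluster expand. We show that a ball must either double inside the
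current cluster or grow much faster inside a slightly larger ancestor. The
second alternative can occur about $\log n/\log\log n$ times, and the
example shows that this loss is real.

Two secondary statements describe what can be enforced. A local search
achieves \eqref{eq:intro} from any starting hierarchy without increasing
its cost (Corollary~\ref{cor:search}). If the cost may increase by a factor
$1+\varepsilon$, then a hierarchy within $1+1/\varepsilon$ of $\OPTfree$
exists (Proposition~\ref{prop:slack}). We do not improve the approximation
ratio for Dasgupta's objective itself.

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:preliminaries} sets up notation.
Section~\ref{sec:stability} derives the optimality condition used in the
upper bounds of Sections~\ref{sec:general} and~\ref{sec:regular}.
Sections~\ref{sec:construction} and~\ref{sec:tight} build and analyze the
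bounded-degree example. Section~\ref{sec:consequences} contains the
secondary statements.

\section{Related Work}
\label{sec:related}

The closest work is that of Sun~\cite{Sun2026}, from which we take the
setting, the benchmark $\OPTfree$, and the diameter cost $F$. Besides the
linear worst case, that paper bounds the ratio of the two optima by
fragmentation and density parameters. Its density bound evaluates the
cardinality cost on a diameter-optimal tree. We study the opposite
evaluation, for which we know of no earlier bound beyond those implied by
the ratio of optima.

Dasgupta~\cite{Dasgupta2016} analyzed recursive sparsest cut. Sharper
approximation guarantees were given by Roy and
Pokutta~\cite{RoyPokutta2017}, Charikar and Chatziafratis~\cite{CC2017},
and Cohen-Addad et al.~\cite{CKMM2019}. Our basic move cuts a set off first
and restricts the old tree to both sides. It is the operation behind
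Dasgupta's lemma on disconnected clusters. Connectedness of optimal
clusters is treated by H\o gemo et al.~\cite{Hogemo2021}, who also use a
star with an attached path to separate optimal from balanced hierarchies.
Our example for arbitrary weights has that shape.
Jowhari~\cite{Jowhari2024} studies local optima under interchange moves and
bounds their revenue. Szyfelbein and Dereniowski~\cite{SD2026} minimize a
Dasgupta cost in which splitting stops at clusters of bounded diameter.
There the diameter is a prescribed constraint, whereas we bound diameters
that the objective does not see.

Average stretch was introduced by Alon et al.~\cite{AKPW1995}. After the
work of Bartal~\cite{Bartal1996}, the embedding of Fakcharoenphol, Rao, and
Talwar~\cite{FRT2004} gives $\OPTfree=O(W\log n)$, which is optimal on
expanders. These hierarchies are built from the metric. The principle that
expansion forces small diameter, and its proof by growing balls, are
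classical~\cite{AlonMilman1985,LeightonRao1999}. Our argument extends it to
balls that grow in several nested clusters at once. Finally,
Proposition~\ref{prop:slack} interleaves two solutions in the manner of the
bicriteria schedules of Stein and Wein~\cite{SteinWein1997}.
Table~\ref{tab:comparison} places the bounds side by side.

\begin{table*}[t]
\caption{Worst-case ratio to $\OPTfree$ for a Dasgupta-optimal hierarchy
under the two labelings.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\hline
Labels & Arbitrary weights & $\Delta=O(\bar d)$ \\
\hline
Cardinalities & $\Theta(n)$ \cite{Sun2026} & $\Theta(n)$ \cite{Sun2026} \\
Diameters, previous bound & $O(n)$, from \cite{Sun2026}
& $O(n)$, from \cite{Sun2026} \\
Diameters, this paper & $\Theta(\sqrt{n/\log n})$ (Theorem~\ref{thm:general})
& $\Theta(\log^3 n/\log\log n)$ (Theorems~\ref{thm:regular}
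and~\ref{thm:tight}) \\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $G=(V,E,w)$ is connected, has $n\ge2$ vertices, and has
positive edge weights of total $W$. Its maximum weighted degree is
$\Delta$, and $\bar d:=2W/n$. The metric $d_G$ gives every edge length one.
Closed balls $B(x,r)$ and diameters $\diam(S)$ always refer to $d_G$. We
write $\partial_S X$ for the set of edges between $S\cap X$ and
$S\setminus X$, and $a_+:=\max\{a,0\}$. All implicit constants are absolute.

A \emph{hierarchy} $T$ is a rooted binary tree with leaf set $V$. Its
\emph{clusters} are the leaf sets of its subtrees. The restriction $T|_X$
is the hierarchy on $X$ whose clusters are the nonempty intersections of
$X$ with clusters of $T$. For an edge $e$, let $C(e)$ be the smallest
cluster containing both endpoints; we say that $e$ is \emph{split at}
$C(e)$. Let $b(S)$ be the total weight split at $S$. The two costs are
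\begin{align}
\cost(T)&:=\sum_{e\in E}w_e|C(e)|,\\
F(T)&:=\sum_{e\in E}w_e\diam(C(e)).
\end{align}
A hierarchy is \emph{optimal} if it attains the minimum $\OPTD(G)$ of
$\cost$. The shifted objective of~\cite{Sun2026} is $\cost-W$ and has the
same minimizers.

The value $\OPTfree$ is the minimum of $\sum_e w_eu(e)$ over ultrametrics
$u\ge d_G$ on $V$. The diameter labels of any hierarchy define such an
ultrametric, and every edge has $u(e)\ge1$. Hence
\begin{equation}
W\le\OPTfree\le F(T)\qquad\text{for every }T.
\label{eq:basic}
\end{equation}

\section{Extraction Stability and Chains}
\label{sec:stability}

Let $S$ be a cluster and let $\emptyset\ne X\subsetneq S$. To
\emph{extract} $X$ at $S$, replace the subtree at $S$ by a node whose two
subtrees are $T|_X$ and $T|_{S\setminus X}$. An edge inside $X$ loses
$C(e)\setminus X$ from its cluster, and an edge inside $S\setminus X$ loses
$C(e)\cap X$. An edge of $\partial_SX$ is now split at $S$. Thus the
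extraction fails to decrease the cost exactly when
\begin{equation}
\sum_{e\subseteq S}w_e\,g_X(e)\le|S|\,w(\partial_SX),
\label{eq:extraction}
\end{equation}
where
\begin{equation}
g_X(e):=
\begin{cases}
|C(e)\setminus X|, & e\subseteq X,\\
|C(e)\cap X|, & e\subseteq S\setminus X,\\
|C(e)|, & e\in\partial_SX.
\end{cases}
\end{equation}
Both sides vanish for $X=\emptyset$ and $X=S$. An optimal hierarchy
therefore satisfies \eqref{eq:extraction} for all $X\subseteq S$.

Call $T$ \emph{stable} if, for every cluster $S$, it satisfies
\eqref{eq:extraction} for the following polynomially many sets:
\begin{enumerate}
\item $X=B(x,r)\cap S'$, where $S'\subseteq S$ is a cluster;
\item $X$ is a component of $G[S']$, where $S'$ is a child of $S$.
\end{enumerate}

\begin{lemma}[Connected clusters]
\label{lem:connected}
Every cluster of a stable hierarchy induces a connected subgraph.
\end{lemma}

\begin{IEEEproof}
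Otherwise take a maximal disconnected cluster $S'$, its connected parent
$S$, and a component $X$ of $G[S']$. All edges of $\partial_SX$ are split
at $S$, so their terms in \eqref{eq:extraction} already sum to the
right-hand side. Another component of $G[S']$ has an edge $e$ to
$S\setminus S'$. This edge has $g_X(e)=|X|>0$, a contradiction.
\end{IEEEproof}

The \emph{type} of a nonsingleton cluster $S$ is the pair
\begin{equation}
\bigl(\lfloor\log_{4/3}|S|\rfloor,\ \lfloor\log_2\diam(S)\rfloor\bigr).
\end{equation}
At most one child of $S$ has the type of $S$. The nonsingleton clusters are
therefore partitioned into \emph{chains}: maximal parent-to-child sequences
$S_0\supset\cdots\supset S_t$ of a single type. We call $S_0$ the
\emph{top} of the chain, and put
\begin{equation}
N:=|S_0|,\quad D:=\diam(S_t),\quad \beta:=\sum_{i=0}^tb(S_i).
\end{equation}
Then $|S_t|>3N/4$ and $\diam(S_0)<2D$.

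\begin{lemma}[Chain decomposition]
\label{lem:chains}
Distinct chains of the same type have disjoint tops. Moreover,
\begin{equation}
F(T)\le2\sum_{\text{chains}}\beta D,
\qquad
\sum_{\text{chains}}N=O(n\log n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Both coordinates of the type are monotone along a root-to-leaf path. The
clusters of one type on such a path are thus consecutive and belong to one
chain. Each coordinate takes $O(\log n)$ values, so the path meets
$O(\log n)$ chains, and each vertex lies in $O(\log n)$ tops. The bound on
$F(T)$ follows from $\diam(S_i)<2D$.
\end{IEEEproof}

\section{The Exact Order for Arbitrary Weights}
\label{sec:general}

We first record that every dominating ultrametric is expensive along a path
with distant endpoints.

\begin{lemma}[Cost of a path]
\label{lem:path}
Let $u\ge d_G$ be an ultrametric, and let $\Pi$ be a path whose endpoints
are at distance $d\ge1$. Then $\sum_{e\in\Pi}u(e)=\Omega(d\log(2d))$.
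\end{lemma}

\begin{IEEEproof}
Let $j(\tau)$ be the number of edges of $\Pi$ with $u(e)>\tau$. Deleting
them leaves $j(\tau)+1$ subpaths. The ends of each subpath are within
$\tau$ in $u$, and hence in $d_G$. Therefore
$d+1\le(j(\tau)+1)(\tau+1)$, and
\[
\sum_{e\in\Pi}u(e)\ge\int_0^dj(\tau)\,d\tau\ge(d+1)\ln(d+1)-d.
\]
The last expression is $\Omega(d\log(2d))$ for $d\ge1$.
\end{IEEEproof}

\begin{theorem}[Worst-case gap after relabeling]
\label{thm:general}
Every optimal hierarchy $T$ satisfies
\begin{equation}
F(T)=O\bigl(\sqrt{n/\log n}\bigr)\,\OPTfree.
\end{equation}
For every large $n$, there is a weighted tree on $n$ vertices on which
every optimal hierarchy attains this order.
\end{theorem}

\begin{IEEEproof}
Let $u$ attain $\OPTfree$, and write $u[S]:=\sum_{e\subseteq S}w_eu(e)$.
Fix a chain and choose $x,y\in S_t$ at distance $D$. The sets
\[
A:=S_t\cap B(x,D/4),\qquad A':=S_t\cap B(y,D/4)
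\]
are at distance at least $D/2$. Each has at least $D/4$ vertices, because
$G[S_t]$ is connected.

Suppose that $A\subseteq X\subseteq S_0\setminus A'$. Every edge split on
the chain has $C(e)\supseteq A\cup A'$, and hence $g_X(e)\ge D/4$.
Inequality \eqref{eq:extraction} gives
$w(\partial_{S_0}X)\ge\beta D/(4N)$. By the max-flow min-cut theorem,
$G[S_0]$ with capacities $w$ carries a flow of value $\beta D/(4N)$ from
$A$ to $A'$. Decomposing it into paths and applying Lemma~\ref{lem:path},
we obtain
\[
u[S_0]=\Omega\bigl(\beta D^2\log(2D)/N\bigr).
\]
Also $u[S_0]\ge\beta$. Together these give
\begin{equation}
\beta D=O\!\left(\min\left\{D,\frac{N}{D\log(2D)}\right\}\right)u[S_0].
\label{eq:two-bounds}
\end{equation}

By Lemma~\ref{lem:chains}, the values $u[S_0]$ for chains of one type sum
to at most $\OPTfree$. For fixed $N$, the minimum in \eqref{eq:two-bounds}
sums over dyadic $D$ to $O(\sqrt{N/\log N})$: use the first term for
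$D\le\sqrt{N/\log N}$ and the second otherwise. Summing over the geometric
scales of $N\le n$ proves the upper bound.

For the lower bound, put $\ell:=\lfloor\sqrt{n/\log n}\rfloor$. Attach to a
center $c$ a path of $\ell$ edges of weight $2\ell$, and $n-\ell-1$ pendant
edges of weight $1$. Split off the path first, bisect it recursively, and
split the star in any order. This shows that
\[
\OPTfree=O(\ell^2\log\ell+n)=O(n).
\]

Now let $T$ be optimal. By Lemma~\ref{lem:connected}, every split cuts
exactly one edge. Consider the clusters containing $c$. Cutting a star edge
has weight $1$ and removes one vertex. Cutting a path edge has weight
$2\ell$ and removes at most $\ell$ vertices. Let $S$ be the largest of these
clusters at which a path edge is cut, and suppose that it contains a star
leaf $v$. The weight split at clusters $S'$ with
$C(cv)\subsetneq S'\subseteq S$ then exceeds $|S|-|C(cv)|$. This
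contradicts \eqref{eq:extraction} for $X=\{v\}$. Hence every star edge is
split at a cluster containing the whole path, and
$F(T)\ge(n-\ell-1)\ell$.
\end{IEEEproof}

\section{Polylogarithmic Stretch under Degree Regularity}
\label{sec:regular}

The preceding example has very uneven degrees. When degrees are controlled,
a heavy boundary forces a ball to gain many vertices, and
\eqref{eq:extraction} becomes a growth condition.

Fix a stable hierarchy and a chain $S_0\supset\cdots\supset S_t$. Put
$r_*:=\lfloor(D-1)/2\rfloor$. Two vertices of $S_t$ at distance $D$ have
disjoint balls of radius $r_*$. One of them, say $x$, therefore satisfies
$|B(x,r_*)\cap S_0|\le N/2$. For integers $r\ge0$, define
\begin{equation}
v_j(r):=|B(x,r)\cap S_j|,\quad
\pi_j(r):=w\bigl(\partial_{S_j}B(x,r)\bigr).
\end{equation}
Since $|S_j|>3N/4$, we have
\begin{equation}
|S_j\setminus B(x,r)|\ge N/4\ge v_j(r)/2\qquad(r\le r_*).
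\label{eq:outside}
\end{equation}
An edge counted by $\pi_j(r)$ has its outer endpoint in $S_j$ at distance
exactly $r+1$ from $x$. Hence, for all $a\ge0$ and $\ell\ge1$,
\begin{equation}
\sum_{r=a}^{a+\ell-1}\pi_j(r)\le\Delta\,v_j(a+\ell).
\label{eq:coarea}
\end{equation}

A \emph{window} is an interval of indices $[i,j]\subseteq[0,t]$. Its
\emph{weight} is $b(S_i)+\cdots+b(S_j)$, and its \emph{drop} is
$(|S_i|-|S_j|)/N$.

\begin{lemma}[Growth across a window]
\label{lem:window}
Let $[i,j]$ have weight at least $\omega>0$ and drop at most $\delta$. Put
$\ell:=\lceil16\Delta N/\omega\rceil$. If $0\le a\le r_*-2\ell$, then
\begin{equation}
4v_j(a)\le v_j(a+\ell)+4\delta\,v_i(a+\ell).
\label{eq:window}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $c(r)$ be the weight of the edges between $B(x,r)\cap S_j$ and
$S_i\setminus S_j$. This function is nondecreasing, and each edge that it
counts has $C(e)\supseteq S_j$.

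First apply \eqref{eq:extraction} at $S_i$ to $X=B(x,r)\cap S_i$, where
$r\le r_*$. An edge counted by $c(r)$ has an endpoint in $X$, so
$g_X(e)\ge N/4$ by \eqref{eq:outside}. Thus
\begin{equation}
c(r)\le4\pi_i(r).
\label{eq:cross}
\end{equation}
Summing over the radii from $a+\ell$ to $a+2\ell-1$ and using
\eqref{eq:coarea} gives $\ell\,c(a+\ell)\le4\Delta N$. In particular,
$c(r)\le\omega/2$ for all $r\le a+\ell$.

Next apply \eqref{eq:extraction} at $S_i$ to the smaller set
$X=B(x,r)\cap S_j$, where $a\le r<a+\ell$. Its boundary in $S_i$ has weight
$\pi_j(r)+c(r)$. The edges counted by $c(r)$ have $g_X(e)\ge|S_j|$. The
other edges split in the window have total weight at least $\omega/2$. Their
clusters contain $S_j$, so they have $g_X(e)\ge v_j(r)/2$ by
\eqref{eq:outside}. Therefore
\[
\frac{\omega}{4}v_j(r)+|S_j|\,c(r)\le|S_i|\bigl(\pi_j(r)+c(r)\bigr).
\]
Using the bound on the drop and \eqref{eq:cross}, we get
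\[
\frac{\omega}{4}v_j(a)\le N\bigl(\pi_j(r)+4\delta\,\pi_i(r)\bigr).
\]
Sum over $a\le r<a+\ell$ and apply \eqref{eq:coarea}. Since
$\ell\omega/4\ge4\Delta N$, this gives \eqref{eq:window}.
\end{IEEEproof}

\begin{lemma}[Diameter cost of a chain]
\label{lem:chain-cost}
Every chain of a stable hierarchy satisfies
\begin{equation}
\beta D=O\bigl(\Delta N\log^2n/\log\log n\bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $h$ be the least integer with $h^h>n$, so that
$h=O(\log n/\log\log n)$. Put $\omega:=\beta/(4h)$. We first find windows
$[i_s,j_s]$ for $0\le s<h$, each of weight at least $\omega$ and drop at
most $1/(4h)$, such that $j_{s+1}\le i_s$.

If some $b(S_j)\ge\omega$, take $h$ copies of $[j,j]$. Otherwise scan the
chain and close a window whenever its weight reaches $\omega$. Each closed
window has weight less than $2\omega$, and less than $\omega$ is left over.
There are thus at least $2h$ closed windows. Their drops sum to at most
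$1/4$, so at least $h$ of them have drop at most $1/(4h)$. List $h$ such
windows from the bottom of the chain upward.

Set $j_h:=i_{h-1}$ and
\begin{equation}
\Phi(a):=\max_{0\le s\le h}h^{-s}v_{j_s}(a).
\end{equation}
Then $1\le\Phi(a)\le n$. The term with $s=h$ is less than $1$, so the
maximum is attained at some $s<h$. Let $\ell$ be as in
Lemma~\ref{lem:window}. For $a\le r_*-2\ell$, that lemma and
$v_{i_s}\le v_{j_{s+1}}$ give
\begin{align*}
4\Phi(a)
&\le h^{-s}v_{j_s}(a+\ell)+h^{-s-1}v_{j_{s+1}}(a+\ell)\\
&\le2\Phi(a+\ell).
\end{align*}
Thus $\Phi$ doubles every $\ell$ steps, and $r_*<(\log_2n+2)\ell$. Finally,
$D\le2r_*+2$, and $\ell=O(h\Delta N/\beta)$ because $\beta\le\Delta N$.
\end{IEEEproof}

\begin{theorem}[Average stretch of a stable hierarchy]
\label{thm:regular}
Every stable hierarchy, and in particular every optimal hierarchy,
satisfies
\begin{equation}
F(T)=O\!\left(\Delta n\,\frac{\log^3n}{\log\log n}\right).
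\end{equation}
Consequently, it satisfies \eqref{eq:intro}.
\end{theorem}

\begin{IEEEproof}
Sum Lemma~\ref{lem:chain-cost} over all chains, using
Lemma~\ref{lem:chains}. For \eqref{eq:intro}, use $W=\bar dn/2$ and
\eqref{eq:basic}.
\end{IEEEproof}

\section{A Bounded-Degree Construction}
\label{sec:construction}

The example is a star of large blocks, which an optimal hierarchy must
remove one at a time in a prescribed order. We attach long thin trees,
called probes, to the blocks. Cutting all probes off at the root would be
good for the diameter cost. They are designed so that Dasgupta's objective
never does this: each part of a probe is held in place by edges to parts
that leave slightly earlier.

Let $q$ be a large integer. Asymptotic notation in this section and the
next refers to $q\to\infty$. Put
\begin{gather}
R:=\lceil q\log_2q\rceil,\qquad J:=Rq,\qquad \gamma:=4J,\nonumber\\
\kappa:=q\gamma,\qquad k:=2R\kappa=2J\gamma=8J^2.
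\end{gather}
Divide the indices $1,\ldots,k$ into $2R$ \emph{stages} of length $\kappa$.
For $p=(s-1)\kappa+i$ with $1\le i\le\kappa$, set
\begin{equation}
a_p:=2^s(\kappa+i),\qquad \bar a_s:=2^{s+1}\kappa.
\end{equation}
The $a_p$ increase strictly, and $\bar a_s/2<a_p\le\bar a_s$ in stage $s$.
For $s\le R$ and $p\le s\kappa$, define the \emph{generation}
\begin{equation}
\gen_s(p):=\left\lfloor\frac{a_1+\cdots+a_p}{\gamma\bar a_s}\right\rfloor.
\label{eq:generation}
\end{equation}
The numerator is less than $2\kappa\bar a_s$, so $\gen_s(p)<2q$. Its
increments are at most $\bar a_s$. Hence every generation below
$\gen_s(s\kappa)$ contains at least $\gamma-1\ge3J$ indices.

\emph{Probes.} For each $s\le R$, the probe $H_s$ is a tree that depends on
a length $L_s$, fixed below. Some of its vertices, called \emph{nodes},
carry labels $(\rho,p)$. Start with a root $x_s$ labeled $(R,s\kappa)$, and
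expand every node $x$ labeled $(\rho,p)$ with $\rho\ge1$ as follows.
\begin{enumerate}
\item Create three new nodes labeled $(\rho-1,p)$, the \emph{successors} of
$x$. Join each to $x$ by a path of $(J+1)L_s$ edges, called a
\emph{strand}. The $J$ interior vertices of a strand whose distance from
$x$ is a multiple of $L_s$ are its \emph{joints}.
\item If $\gen_s(p)\ge1$, assign distinct indices $p'$ of generation
$\gen_s(p)-1$ to these $3J$ joints. Join each joint by one edge to a new
node labeled $(\rho,p')$. These nodes are the \emph{supports} of $x$.
\end{enumerate}
The leaves of $H_s$ are the nodes with $\rho=0$. Every root-to-leaf path
traverses $R$ entire strands. A node is reached by at most $R$ successor
steps and at most $2q$ support steps, so the number of nodes is at most
\[
2^{R+2q+1}\,3^R(3J)^{2q}=2^{O(R)}.
\]

Let $K$ be the least power of two that is at least $(k+2)\sum_pa_p$ and at
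least the total number of edges the probes would have if every $L_s$ were
$1$. Then $K=2^{\Theta(R)}$. Put
\begin{gather}
U:=K^4,\qquad m:=K^{20},\qquad M:=m^2K=K^{41},\nonumber\\
L_s:=\left\lfloor\frac{M}{100\,U\bar a_s}\right\rfloor.
\label{eq:length}
\end{gather}

\emph{Blocks.} A block is an $m\times m$ toroidal grid in which every
vertex is joined by an edge to the root of its own complete binary tree on
$K-1$ vertices. It has $M$ vertices. Choose $K^5$ torus vertices, at
pairwise distance at least $K^{15}$ in the torus, as its \emph{terminals}.
We use two standard properties of the torus. It is $4$-edge-connected, and a
set of $a\le m^2/2$ vertices has $\Omega(\sqrt a)$ boundary edges.

\emph{The graph.} Take blocks $Q_0,\ldots,Q_k$ and the probes
$H_1,\ldots,H_R$. For each $p\ge1$, join terminals of $Q_0$ to terminals of
$Q_p$ by a matching of $Ua_p$ edges, called \emph{link} $p$. Identify every
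probe leaf labeled $(0,p)$ with a terminal of $Q_p$. Since
$U\sum_pa_p+K\le K^5$, we can use each terminal at most once. The resulting
unweighted graph $G_q$ is connected and has maximum degree $6$.

Let $I$ be the set of vertices outside the blocks. Then
\begin{equation}
|I|\le M/K^3,\qquad (k+1)M\le n\le(k+2)M\le KM.
\label{eq:sizes}
\end{equation}
In particular, $\log n=\Theta(R)$ and $q=\Theta(\log n/\log\log n)$.

Every $Z\subseteq I$ induces a forest of maximum degree at most $4$. Each
tree in it with at least two vertices has an edge that leaves a constant
fraction of the vertices on both sides. Separating the components and then
recursively cutting such edges shows that
\begin{equation}
\OPTD(G[Z])=O(|Z|\log n)=o(M).
\label{eq:forest}
\end{equation}

\begin{lemma}[Constant average stretch is available]
\label{lem:free}
The graph $G_q$ satisfies $\OPTfree=O(n)$.
\end{lemma}

\begin{IEEEproof}
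We exhibit a hierarchy with $F=O(n)$. The union of the blocks has diameter
$O(m)$, so $G_q$ has diameter $O(m+|I|)=O(M/K^3)$. First split off $I$.
This cuts at most $K$ edges and costs $o(M)$. On $I$, use the hierarchy
behind \eqref{eq:forest}. It splits edges only at connected clusters, so
its diameter cost is also $o(M)$. Separating the blocks from each other
costs $O(K^5m)=o(M)$.

Inside a block, halve the torus recursively in alternating directions,
keeping each binary tree with its torus vertex. For each
$j\le\log_2m$, this splits $O(m^2/2^j)$ edges at clusters of diameter
$O(2^j+\log K)$. The total is $O(m^2\log K)$. Finally split each binary
tree from its root downward. It has $O(K/2^j)$ edges at height $j\ge1$,
each split at a cluster of diameter $O(j)$, and so costs $O(K)$. Each block
therefore costs $O(M)$.
\end{IEEEproof}

\section{Tightness of the Polylogarithmic Bound}
\label{sec:tight}

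Fix an arbitrary optimal hierarchy $T$ of $G_q$. We determine how it splits
the blocks, and then where it places the probes. Both steps use a second
kind of move.

Given a cluster $P$, let $\sigma(v)$ be the size of the smallest cluster
containing $P\cup\{v\}$. Let $\lambda(v)$ be the number of edges $e$ with
$C(e)\supsetneq P$ and $|C(e)|<\sigma(v)$. The clusters containing $P$ are
nested, so for every edge $yz$,
\begin{equation}
\sigma(y)\ne\sigma(z)\ \Longrightarrow\
|C(yz)|=\max\{\sigma(y),\sigma(z)\}.
\label{eq:max}
\end{equation}
Given also a nonempty set $Z\subseteq V\setminus P$, define the
\emph{saving} of an edge meeting $Z$ by
\begin{equation}
\sav(e):=
\begin{cases}
|C(e)|, & e\subseteq Z,\\
|C(e)|-\sigma(y), & e=zy,\ z\in Z,\ y\notin Z.
\end{cases}
\end{equation}
In the second case, \eqref{eq:max} gives
\begin{equation}
\sav(zy)=(\sigma(z)-\sigma(y))_+\quad\text{if }\sigma(y)\ne\sigma(z).
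\label{eq:saving}
\end{equation}
It follows that $\sav(zy)\ge-\sigma(z)$ whether or not the two values agree.

\begin{lemma}[Relocation]
\label{lem:relocation}
For every such $P$ and $Z$,
\begin{equation}
\sum_{e\cap Z\ne\emptyset}\sav(e)
\le\sum_{v\in Z}\lambda(v)+|Z|\,|\partial_VZ|+\OPTD(G[Z]).
\label{eq:relocation}
\end{equation}
\end{lemma}

\begin{IEEEproof}
In $T|_{V\setminus Z}$, insert an optimal hierarchy of $G[Z]$ as a sibling
of $P$. The edges inside $Z$ now cost $\OPTD(G[Z])$. An edge $zy$ leaving
$Z$ costs at most $\sigma(y)+|Z|$. An edge $e$ disjoint from $Z$ becomes
more expensive only if $C(e)\supsetneq P$, and then by at most
$|Z\setminus C(e)|$. These increases sum to at most
$\sum_{v\in Z}\lambda(v)$. The new cost is at least $\cost(T)$, which gives
\eqref{eq:relocation}.
\end{IEEEproof}

Define the \emph{surplus} $\sur(e)$ to be $|C(e)\setminus Q|$ if $e$ lies
in a block $Q$, and $|C(e)|$ otherwise. The edges of $Q$ cost
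$\cost(T|_Q)\ge\OPTD(Q)$ plus their surplus. Compare $T$ with the hierarchy
that splits off $I,Q_1,\ldots,Q_k$ in this order and is optimal on $I$ and
on each block. Its first split costs at most $Kn\le K^2M$. With
\eqref{eq:forest}, we obtain
\begin{equation}
\sum_{e\in E}\sur(e)\le UMc^*+O(K^2M),
\label{eq:budget}
\end{equation}
where $c^*:=\sum_pa_p(k+2-p)\le K$. In particular, only $O(K^5)$ edges have
surplus at least $M/20$.

\begin{lemma}[Blocks stay together]
\label{lem:blocks}
For every block $Q$ there is a cluster $\widehat Q$ of size at most $3M/2$
that contains all terminals of $Q$ and all but $O(K^{11})$ of its vertices.
\end{lemma}

\begin{IEEEproof}
Walk down from the root, always entering a child with the larger number of
torus vertices of $Q$. Stop at the first cluster $P$ with
$|P\setminus Q|\le M/20$. Any edge of $Q$ that leaves a cluster on this
walk has surplus greater than $M/20$. Each such cluster is therefore left
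by $O(K^5)$ edges of $Q$, and so either contains or misses only
$O(K^{10})$ torus vertices. The number it contains starts at
$m^2=K^{40}$ and at most halves in one step. Hence $P$ misses only
$O(K^{10})$ torus vertices.

A binary tree of $Q$ that is not contained in $P$ either hangs from a
missed torus vertex or accounts for an edge leaving $P$. Thus
$|Q\setminus P|=O(K^{11})$. A cluster strictly containing $P$ has more than
$M/20$ vertices outside $Q$ and more than $M/2$ inside $Q$. Every edge
split there has surplus at least $M/20$, so $\lambda(v)=O(K^5)$ for all
$v$.

Suppose that a terminal $z$ of $Q$ lies outside $P$, and let $Z$ be its
component in $Q\setminus P$. Since $|Z|=O(K^{11})$, the set $Z$ contains no
other terminal. At most one edge joins $Z$ to the outside of $Q$, and its
saving is at least $-\sigma(z)$. Every other edge meeting $Z$ lies inside
$Z$ or ends in $P$, and has nonnegative saving.

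The torus contains four edge-disjoint paths from $z$ to $P$. Stop each at
its first vertex in $P$. By \eqref{eq:max}, the first edge of each path
along which $\sigma$ changes has saving at least $\sigma(z)-|P|$.
Lemma~\ref{lem:relocation} now gives
\[
4(\sigma(z)-|P|)-\sigma(z)\le O(K^{22})=o(M).
\]
Since $|P|\le1.05M$, we get $\sigma(z)\le1.4M+o(M)$. The smallest cluster
containing $P$ and all terminals of $Q$ is the required $\widehat Q$.
\end{IEEEproof}

The clusters $\widehat Q_0,\ldots,\widehat Q_k$ are pairwise disjoint,
because none is large enough to contain another. All edges of link $p$ are
therefore split at one cluster, which in this section we denote by $S_p$.
Let $P_p$ be the child of $S_p$ that contains $\widehat Q_p$.

\begin{lemma}[Order of the blocks]
\label{lem:order}
We have $S_1\supset\cdots\supset S_k$, and uniformly in $p$,
\begin{equation}
|S_p|=(k+2-p)M\pm o(M).
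\label{eq:order}
\end{equation}
At most $U$ edges outside the links are split at clusters containing $S_k$.
\end{lemma}

\begin{IEEEproof}
The $S_p$ all contain $\widehat Q_0$ and are thus nested in some order. Let
$c_p$ be the number of clusters $\widehat Q_i$ inside $S_p$. Then
\begin{equation}
|S_p|\ge c_pM-O(K^{12}).
\label{eq:size-lower}
\end{equation}
The links have total surplus $U\sum_pa_p|S_p|$. Dividing \eqref{eq:budget}
by $UM$ gives $\sum_pa_pc_p\le c^*+o(1)$. Both $\sum_pa_pc_p$ and $c^*$ are
integers, so $\sum_pa_pc_p\le c^*$.

By nestedness, the $j$th smallest of the $c_p$ is at least $j+1$. Since the
$a_p$ are positive and strictly increasing, the rearrangement inequality
forces $c_p=k+2-p$ for all $p$. Subtracting $UMc^*$ in \eqref{eq:budget}
leaves
\[
U\sum_pa_p\bigl(|S_p|-c_pM\bigr)
+\sum_{e\text{ in no link}}\sur(e)\le O(K^2M).
\]
By \eqref{eq:size-lower}, the negative terms on the left have total
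magnitude $O(K^{17})=o(M)$. Hence $|S_p|\le c_pM+O(M/K^2)$, and the edges
outside the links have total surplus $O(K^2M)$. An edge split at a cluster
containing $S_k$ has surplus at least $M/2$. There are thus
$O(K^2)\le U$ such edges outside the links.
\end{IEEEproof}

Probe labels use only indices $p\le k/2$. For these indices,
\eqref{eq:order} gives
\begin{equation}
|S_p|\ge kM/2,\qquad |P_p|\le|S_p|-|S_{p+1}|\le2M.
\label{eq:piece}
\end{equation}

\begin{lemma}[Position of the probes]
\label{lem:probes}
Every probe node labeled $(\rho,p)$ belongs to $P_p$.
\end{lemma}

\begin{IEEEproof}
Fix a probe $H_s$, and write $L:=L_s$ and $Y:=U\bar a_s$, so that
$LY\le M/100$. We use induction on $\rho+\gen_s(p)$. A node with $\rho=0$
is a terminal of $Q_p$ and lies in $\widehat Q_p\subseteq P_p$.

Let $x$ be labeled $(\rho,p)$ with $\rho\ge1$, and suppose that
$x\notin P_p$. We apply Lemma~\ref{lem:relocation} with $P=P_p$, taking for
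$Z$ all vertices of the three strands from $x$ to its successors that lie
outside $P$. By induction the successors lie in $P$, so $Z\subseteq I$.
Also by induction, a support with index $p'<p$ lies in $P_{p'}$ and has
$\sigma$-value $|S_{p'}|$. The supports of $x$ thus have distinct
$\sigma$-values. Let $\sigma_0$ be the largest of them, and put
$\sigma_0:=n$ if $x$ has no supports.

\emph{The cost of moving a vertex.} We claim that every $v\in Z$ satisfies
\begin{equation}
\lambda(v)\le3\gamma Y+\frac{2Y}{M}\bigl(\sigma(v)-\sigma_0\bigr)_+.
\label{eq:lambda}
\end{equation}
Apart from at most $U\le Y$ edges, the edges counted by $\lambda(v)$ belong
to links $i\le p$ with $|S_i|<\sigma(v)$. Each such link has at most $Y$
edges. If $\gen_s(p)=0$, these links have at most $\gamma Y$ edges in
total, which proves the claim. Otherwise write $\sigma_0=|S_{p_0}|$. The
index $p_0$ is one generation below $p$, so links $p_0,\ldots,p$ have at
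most $(2\gamma+1)Y$ edges by \eqref{eq:generation}. Consecutive sizes
$|S_i|$ differ by at least $M/2$, so at most
$2(\sigma(v)-\sigma_0)_+/M$ links with $i<p_0$ are counted. This proves
\eqref{eq:lambda}.

On each strand, call a maximal subpath of $Z$ with constant $\sigma$ a
\emph{run}. Runs on different strands are regarded as different, so $x$
belongs to three runs. For a run $r$, let $\sigma_r\ge kM/2$ be its value
and $j_r$ its number of joints. The run has at most $(j_r+1)L$ vertices.
Also $|Z|\le3(J+1)L$, so
\[
3\gamma Y|Z|\le\frac{9(J+1)\gamma M}{100}\le\frac{kM}{20}
\le\frac{\sigma(x)}{10}.
\]
Summing \eqref{eq:lambda} therefore gives
\begin{equation}
\sum_{v\in Z}\lambda(v)\le\frac{\sigma(x)}{10}
+\sum_r\frac{j_r+1}{50}(\sigma_r-\sigma_0)_+.
\label{eq:mass}
\end{equation}

\emph{Savings on the strands.} Each run is entered, from the side of the
successor, by its own strand edge. By \eqref{eq:max}, this edge has
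$|C(e)|\ge\sigma_r$. At most two strand edges per run leave $Z$, and they
end in $P$. Each of them is charged $|P|$ in its saving and $|Z|$ on the
right of \eqref{eq:relocation}, and $|P|+|Z|\le3M$. Net of these charges,
the strand edges save at least $\sum_r(\sigma_r-6M)$.

\emph{Savings on the other edges.} Call a run \emph{matched} if one of its
joints is adjacent to a support with $\sigma$-value $\sigma_r$. By
\eqref{eq:saving}, the support edges of an unmatched run save at least
$j_r(\sigma_r-\sigma_0)_+$ in total. This covers its term in
\eqref{eq:mass} except for at most $\sigma_r/50$. A matched run has
$\sigma_r\le\sigma_0$, so its term in \eqref{eq:mass} is zero. Exactly one
of its supports has value $\sigma_r$, so its support edges save at least
$-\sigma_r$ in total. There are at most $3J$ matched runs.

The only remaining edge meeting $Z$ is the edge from $x$ toward the root of
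the probe, if it exists. It saves at least $-\sigma(x)$. The remaining
terms on the right of \eqref{eq:relocation} sum to at most
$(3J+1)|Z|+\OPTD(G[Z])=o(M)$.

\emph{Contradiction.} Substituting these estimates in
\eqref{eq:relocation} yields
\[
\sum_{r\text{ unmatched}}(0.98\sigma_r-6M)
\le1.1\sigma(x)+18JM+o(M).
\]
For large $q$, each term on the left is at least $0.9\sigma_r$. At most one
support has value $\sigma(x)$, so at least two of the three runs containing
$x$ are unmatched. Hence $0.7\sigma(x)\le18JM+o(M)$. This is impossible,
because $\sigma(x)\ge kM/2=4J^2M$.
\end{IEEEproof}

\begin{theorem}[Tight gap in bounded degree]
\label{thm:tight}
For infinitely many $n$, there is an unweighted connected graph on $n$
vertices with maximum degree $6$ such that $\OPTfree=O(n)$, while every
optimal hierarchy $T$ satisfies
\begin{equation}
F(T)=\Omega\!\left(n\,\frac{\log^3n}{\log\log n}\right).
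\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $G_q$. Lemma~\ref{lem:free} gives the first assertion. Let $p$ belong
to a stage $s\le R$. By Lemma~\ref{lem:probes}, the root $x_s$ lies in
$P_{s\kappa}\subseteq S_p$. The cluster $S_p$ also contains block vertices,
and every path from $x_s$ to a block traverses $R$ entire strands. Hence
\[
\diam(S_p)\ge RJL_s\ge\frac{RJM}{200\,U\bar a_s}.
\]
Link $p$ has at least $U\bar a_s/2$ edges, so it contributes at least
$RJM/400$ to $F(T)$. There are $k/2$ such indices $p$. By
\eqref{eq:sizes},
\[
F(T)\ge\frac{kM\,R^2q}{800}=\Omega(nR^2q).
\]
Finally, $R=\Theta(\log n)$ and $q=\Theta(\log n/\log\log n)$.
\end{IEEEproof}

\section{Algorithmic Consequences and Comparisons}
\label{sec:consequences}

Optimal hierarchies are NP-hard to find~\cite{Dasgupta2016}, but
Theorem~\ref{thm:regular} requires only stability.

\begin{corollary}[Low stretch at no extra cost]
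\label{cor:search}
Suppose that the weights are integers. Given any hierarchy $H$, one can
compute, in time polynomial in $n$ and $W$, a connected hierarchy $T$ that
satisfies \eqref{eq:intro} and $\cost(T)\le\cost(H)$. No procedure that
never increases the cost can guarantee a smaller order of stretch on
unweighted graphs of maximum degree $6$.
\end{corollary}

\begin{IEEEproof}
Stability consists of $O(n^4)$ instances of \eqref{eq:extraction}. While
one of them fails, perform the corresponding extraction. The cost is a
positive integer at most $nW$ and decreases at every step. The final
hierarchy is stable, so Lemma~\ref{lem:connected} and
Theorem~\ref{thm:regular} apply. For the last assertion, start from an
optimal hierarchy of $G_q$.
\end{IEEEproof}

Allowing a constant relative increase in cost changes the picture.

\begin{proposition}[Trading cost for stretch]
\label{prop:slack}
For every hierarchy $H$ and every $\varepsilon>0$, some hierarchy $T$
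satisfies $\cost(T)\le(1+\varepsilon)\cost(H)$ and
$F(T)\le(1+1/\varepsilon)\OPTfree$.
\end{proposition}

\begin{IEEEproof}
Let $u$ attain $\OPTfree$, and put $\tau:=\varepsilon\cost(H)/\OPTfree$.
For $x\ne y$, let $u_H(x,y)$ be the size of the smallest cluster of $H$
containing both vertices. Then $u':=\max\{u_H,\tau u\}$ is an ultrametric.
Refine the laminar family of its balls to a binary hierarchy $T$. In $T$,
the cluster $C(e)$ lies in a $u'$-ball of radius $u'(e)$. It therefore has
at most $u'(e)$ vertices and diameter at most $u'(e)/\tau$. Now sum
$u'(e)\le u_H(e)+\tau u(e)$ with weights $w_e$.
\end{IEEEproof}

\begin{remark}[Greedy splitting can beat the optimum]
Suppose that every cluster $S$ is split so as to minimize
$\varphi:=b(S)/|A|$, where $A$ is the smaller side. Balls in $G[S]$ then
grow by a factor $1+\varphi/\Delta$ per step until they cover half of $S$.
Hence $b(S)\diam(S)=O(\Delta|A|\log n)$. Each vertex is on the smaller side
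at most $\log_2n$ times, so $F=O(\Delta n\log^2n)$. On $G_q$, this greedy
hierarchy has asymptotically smaller stretch than every optimal one.
\end{remark}

\begin{remark}[The converse fails]
Let $n$ be even. On the complete graph, give weight $1$ to a perfect
matching and weight $n^{-3}$ to all other edges. Then $\Delta=\bar d$,
$\OPTD=O(n)$, and every hierarchy has $F=\OPTfree$. A hierarchy that cuts
the whole matching at the root has Dasgupta cost $\Omega(n^2)$. Thus
Theorem~\ref{thm:regular} has no counterpart with the two costs exchanged.
\end{remark}

\section{Discussion and Limitations}
\label{sec:discussion}

The bound in Theorem~\ref{thm:regular} is a product of three factors. A
vertex passes through $O(\log n)$ chains, the potential doubles
$O(\log n)$ times, and the weight of a chain is divided among
$O(\log n/\log\log n)$ windows. The example realizes these factors by its
stages, by the depth of its probes, and by its generations, respectively.

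The lower bounds hold for all minimizers, so no tie-breaking rule avoids
them. By Proposition~\ref{prop:slack}, they do not hold for all
approximate minimizers. Conversely, our upper bounds do not follow from an
approximation guarantee alone. The polylogarithmic bound uses stability,
and Theorem~\ref{thm:general} uses \eqref{eq:extraction} for arbitrary
sets.

We have determined the worst-case order when $\Delta/\bar d$ is bounded by
a sufficiently large constant and when it is unrestricted. We have not
determined it in the intermediate range. As in~\cite{Sun2026}, diameters
are measured in the whole support graph, and we make no claim about
diameters of the induced subgraphs. The local search of
Corollary~\ref{cor:search} is only pseudopolynomial for large weights.

\section{Conclusion}
\label{sec:conclusion}

Much of the linear gap between Dasgupta's objective and the free
dominating-ultrametric problem comes from the labels. Relabeling an optimal
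hierarchy by diameters reduces the worst-case gap to
$\Theta(\sqrt{n/\log n})$ for arbitrary weights, and to
$\Theta(\log^3n/\log\log n)$ when the maximum degree is comparable to the
average. In the latter case, minimizing cluster cardinalities produces a
metric embedding of polylogarithmic average stretch.

\end{document}
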